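# On Learning μ-Perceptron Networks With Real Weights and Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golea, Marchand and Hancock showed that AND/OR trees of nonoverlapping perceptrons with binary weights are PAC learnable under the uniform distribution. We extend their theorem to arbitrary real weights and to inputs drawn from an unknown high-temperature Ising model. Nothing is assumed about margins, about the balance of the units, or about the influences of the variables. The running time is polynomial for unions, for decision lists of any length, and more generally for trees of bounded rank. It is polynomial for all trees when the interaction matrix has norm $O(1/\log^2 n)$, and it never exceeds $(n/\epsilon)^{2^{O(\sqrt{\log n})}}$. The algorithm finds both an architecture and weights, and it tolerates random classification noise. For independent inputs, it also handles an extra first layer of overlapping units with bounded fan-in and consistent signs.

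**Key Words:** PAC Learning, Read-Once Formulas, Perceptron Decision Lists, Real Weights, Ising Models, Statistical Queries.

## 1 Introduction

In the PAC model (Valiant, 1984), a learner must approximate an unknown function from random labeled examples. When the examples may come from any distribution, even networks whose units share no inputs are cryptographically hard to learn (Kearns et al., 1987; Kearns & Valiant, 1989). These *nonoverlapping*, or $\mu$, networks become learnable if membership queries are allowed (Hancock et al., 1994). With examples alone, the distribution has to be restricted.

Golea, Marchand and Hancock (1996) took it to be uniform. They gave polynomial time algorithms for $\mu$-perceptron unions, decision lists and generalized decision lists, all with weights in $\{-1,0,1\}$, and they asked about wider families of distributions. For product distributions, Schapire (1994) learned read-once AND/OR formulas, and Marchand and Hadjifaradji (1995) learned constant depth $\mu$-perceptron networks with binary weights. Klivans et al. (2004) allowed real weights in depth two networks under the uniform distribution, with an exponent that grows with $1/\epsilon$.

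Less is known for dependent inputs. There are results for a single binary perceptron (Marchand & Hadjifaradji, 1994) and for juntas (Kanade & Mossel, 2015; Chandrasekaran & Klivans, 2025). Low-degree approximation has recently been carried over to high-temperature spin systems, giving quasi-polynomial algorithms for constant depth circuits (Chandrasekaran et al., 2026; Feng et al., 2026). That method does not give time polynomial in $1/\epsilon$ even for one majority gate.

We learn generalized $\mu$-perceptron decision lists with **arbitrary real weights** under every bounded-width Ising model whose entropy tensorizes approximately. This covers the Dobrushin, spectral and tree uniqueness regimes. Let $\rho$ bound the norm of the interaction matrix, and let $r\le\log_2 n$ be the rank of the target's tree (see section 2). The running time is $(n/\epsilon)^{\Lambda}\ln(2/\delta)$, where

$$\Lambda=2^{O\left(1+\min\left\{r\sqrt\rho,\ (\sqrt\rho\,\log n)^{1/2}\right\}\right)}.\tag{1}$$

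This has three consequences.

- Unions, decision lists of any length, and constant depth generalized lists are learnable in polynomial time throughout these regimes.
- All generalized lists are learnable in polynomial time when $\rho=O(1/\log^2n)$. The theorems of Golea et al. are the case of zero interactions, zero fields and binary weights.
- In the remaining case, unbounded rank at stronger coupling, the exponent is at most $2^{O(\sqrt{\log n})}$. We do not obtain polynomial time there.

We also relax the nonoverlap condition for independent inputs (section 4.4).

The main difficulty is that influences may be arbitrarily small, so part of the target is invisible and exact identification is impossible. With independent inputs, the invisible part acts as independent noise, and exact identities among the statistics survive. With dependent inputs they do not. We show instead that any short list of events has polynomially related probabilities under the Ising model and under a single product distribution. We then prune the visible part of the network in few enough rounds that this distortion stays under control.

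Several ingredients come from earlier work. Reading the type of a gate from the interaction of two variables is the idea of lemma 11 of Golea et al. Recovering a read-once formula from relations between its variables goes back at least to Angluin et al. (1993). Lemma 1 uses the Hubbard–Stratonovich decomposition (see Bauerschmidt & Bodineau, 2019) and the entropy argument of Impagliazzo et al. (2014); it is a relative of reverse hypercontractivity (Mossel et al., 2013). Lemma 2 is a quantitative form of the inequality of Harris (1960). Lemma 4 adapts the statistical learning of halfspaces (Blum et al., 1998; Cohen, 1997). Lemma 6 uses the descent argument of Karchmer and Wigderson (1990). Rank was introduced into learning theory by Ehrenfeucht and Haussler (1989).

## 2 Definitions

Inputs are vectors $x\in\{0,1\}^n$ with $n\ge2$, and $s=2x-1$ is the vector of spins. We write $P$ and $\mathbb E$ for probability and expectation under the input distribution. Let $x^{i\leftarrow a}$ be $x$ with $x_i$ set to $a$, and put

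$$D_i\varphi(x)=\varphi(x^{i\leftarrow1})-\varphi(x^{i\leftarrow0}).$$

The *influence* of $x_i$ on the target $f$ is $\mathrm{Infl}(x_i)=\mathbb E[D_if]$.

A *perceptron* is a function $\mathbf 1[w\cdot x+w_0>0]$ with real coefficients. It is *monotone* if $w\ge0$. Constants count as monotone perceptrons.

**Networks**

A *generalized $\mu$-perceptron decision list* (generalized $\mu$-PDL) is a rooted tree of AND and OR gates whose leaves are perceptrons on disjoint sets of variables.

A leaf has *rank* 0. The rank of a gate is the largest rank of its children, plus one if two or more children attain it. Equivalently, the rank is the largest $r$ such that some $2^r$ leaves and their least common ancestors form a complete binary tree. It is at most the depth and at most $\log_2n$. A *union* has one gate, and in a *decision list* the gates lie on one path. Both have rank at most 1.

We identify a node $U$ with the set of variables below it, and write $f_U$ for its output. The *neutral* value of $U$ is 1 if its parent is an AND, and 0 if its parent is an OR. The node is *pivotal* if changing its output changes $f$. Let $\mathcal A_U$ be the event that $U$ and all its ancestors output 1, and $\mathcal B_U$ the event that they all output 0.

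Under a *product* distribution, let $p_U$ be the probability that $U$ is pivotal, let $\sigma_U^2$ be the variance of $f_U$, and put $V_U=p_U\sigma_U^2$. Disjoint subtrees are independent, so

$$V_U=\Pr(\mathcal A_U)\Pr(\mathcal B_U),\qquad \mathrm{Cov}(f,\varphi)=p_U\,\mathrm{Cov}(f_U,\varphi)\tag{2}$$

for every $\varphi$ that depends only on $U$. In particular, $V$ does not increase from a node to its children.

**Distributions**

The inputs follow an Ising model $P(x)\propto\exp(\frac12s^TJs+b\cdot s)$, where $J$ is symmetric with zero diagonal. We call $P$ *$(\omega,C,\rho)$-regular* if $\sum_j|J_{ij}|+|b_i|\le\omega$ for all $i$, the operator norm of $J$ is at most $\rho\le\omega$, and

$$\mathrm{Ent}(F)\le C\sum_i\mathbb E[\mathrm{Ent}_i(F)]\qquad\text{for all }F\ge0.\tag{3}$$

Here $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb E[F]\ln\mathbb E[F]$, and $\mathrm{Ent}_i$ is the same quantity conditional on all variables except $x_i$.

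For bounded $\omega$ and fixed $c>0$, inequality 3 is known to hold with $C$ independent of $n$ in each of the following cases:

- $\max_i\sum_j|J_{ij}|\le1-c$ (Marton, 2019; Götze et al., 2019).
- $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-c$ (Anari et al., 2022; Lee, 2024).
- $J$ is $\beta$ times the adjacency matrix of a graph of fixed maximum degree $\Delta\ge3$, the field is uniform, and $(\Delta-1)\tanh|\beta|\le1-c$ (Chen et al., 2021).

Constants in $O(\cdot)$ depend only on $\omega$ and $C$. Given the other variables, each $x_i$ takes each value with probability at least $\kappa=1/(1+\exp(2\omega))$. Hence, for every event $B$,

$$P(x^{i\leftarrow0}\in B\text{ or }x^{i\leftarrow1}\in B)\le P(B)/\kappa.\tag{4}$$

## 3 The PAC Learning Criterion

The learner receives independent examples $(x,f(x))$ with $x$ drawn from $P$. It is given $\epsilon,\delta\in(0,1)$ and the bounds $\omega,C,\rho$ and $r\le\log_2n$. It knows neither $J$, nor $b$, nor the architecture of $f$. With probability at least $1-\delta$, it must output a hypothesis $h$ with $P(h\ne f)<\epsilon$.

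## 4 The Learning Algorithms

### 4.1 Preliminary Lemmas

Put $M=J+2\rho I$. Draw $x$ from $P$, draw an independent standard Gaussian vector $Z$, and let

$$u=b+Ms+M^{1/2}Z.$$

Let $P_u$ be the product distribution proportional to $\exp(u\cdot s)$. We write $\mathbb E_u$ for the average over $u$.

**Lemma 1** *Given $u$, the law of $x$ is $P_u$. Moreover, there is $\eta=O(\sqrt\rho)$ such that, for any list of at most $N$ events, some product distribution $\nu$ has the following properties.*

*(a) For each $0<\theta\le1/(4N)$, with probability at least $1-\theta$ over $u$, every listed event $A$ satisfies*

$$P_u(A)\ge\theta^\eta\nu(A)^{1+\eta}\quad\text{and}\quad\nu(A)\ge\theta^\eta P_u(A)^{1+\eta}.$$

*(b) Every listed event satisfies $(P(A)/4N)^{1+2\eta}\le\nu(A)\le4N\,P(A)$.*

**Proof:** See Appendix A. □

The distribution $\nu$ is used only in the analysis, so the list may depend on the run of the algorithm.

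**Lemma 2** *Let $\nu$ be a product distribution, $g$ a monotone boolean function and $A$ an event. If $g=0$ on $A$, then*

$$\nu(A)\,\nu(g=1)\le\sum_i\nu(D_i\mathbf 1_A=-1).$$

*If $g=1$ on $A$, then $\nu(A)\,\nu(g=0)\le\sum_i\nu(D_i\mathbf 1_A=1)$.*

**Proof:** Revealing the variables one at a time gives

$$\mathrm{Cov}(\mathbf 1_A,g)=\sum_i\mathrm{Var}(x_i)\;\mathbb E_\nu\Big[\mathbb E_\nu(D_i\mathbf 1_A\mid x_{<i})\;\mathbb E_\nu(D_ig\mid x_{<i})\Big].$$

The last factor lies in $[0,1]$. So the $i$th term lies between $-\nu(D_i\mathbf 1_A=-1)$ and $\nu(D_i\mathbf 1_A=1)$. The covariance is $-\nu(A)\nu(g=1)$ in the first case and $\nu(A)\nu(g=0)$ in the second. □

For a boolean function $\varphi$, define its *mean covariance* and its *score* by

$$\mathrm{Cv}(\varphi)=\mathbb E_u\big[\mathrm{Cov}_{P_u}(f,\varphi)\big],\qquad \mathrm{Sc}(\varphi)=\mathbb E_u\left[\frac{\mathrm{Cov}_{P_u}(f,\varphi)}{\sqrt{\mathrm{Var}_{P_u}(\varphi)}}\right].$$

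A constant has score 0. Replacing $f$ by a boolean $f'$ changes each quantity by at most $\sqrt{P(f\ne f')}$, by the Cauchy–Schwarz inequality.

**Lemma 3** *Let $\varphi$ and $\psi$ be efficiently computable, with $\varphi$ boolean and $|\psi|\le1$. Each of $\mathrm{Cv}(\varphi)$, $\mathrm{Sc}(\varphi)$, $\mathbb E[\psi D_if]$ and $\mathbb E[\psi D_iD_jf]$ can be estimated within $\tau$, with confidence $1-\delta$, in time $\mathrm{poly}(n/\tau)\ln(2/\delta)$. Here $\psi$ must not depend on the differentiated variables.*

**Proof:** See Appendix B. □

Each estimate uses fresh examples. From now on we assume that all estimates have their stated accuracy.

The next lemma fits a perceptron to the boundary of $f$. Let $I$ be a set of variables in which $f$ is nondecreasing, and put

$$\mathrm{miss}_I(\varphi)=\sum_{i\in I}\Big[P(D_if=1,\ D_i\varphi\ne1)+P(D_i\varphi=-1)\Big].$$

**Lemma 4** *Given $I\subseteq X$ and $\tau$, one can compute in time $\mathrm{poly}(n/\tau)$ a perceptron $\varphi$ on $X$ with the following guarantee. If some perceptron $\gamma$ on $X$ has nonnegative weights on $I$ and $\mathrm{miss}_I(\gamma)\le\tau$, then $\mathrm{miss}_I(\varphi)=O(n^3\tau)$.*

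**Proof:** Let $z(x)=(x_X,1)\in\mathbb R^{n'}$. Define a measure $m$ on nonzero vectors as follows. For each $i\in I$ and each $x$, put mass $P(x)$ on $D_iz(x)$. If $D_if(x)=1$, also put mass $P(x)$ on each of $z(x^{i\leftarrow1})$ and $-z(x^{i\leftarrow0})$. Integrals against $m$ can be estimated by lemma 3. The perceptron $\mathbf 1[c\cdot z>0]$ has miss at most $m\{a:a\cdot c\le0\}$.

Let $\mathcal W$ be the set of $w$ in the unit ball that represent $\gamma$ with strict inequalities and satisfy $w\cdot D_iz>0$ for all $i\in I$. This is a feasible strict system with coefficients in $\{0,\pm1\}$. By Cramer's rule, $\mathcal W$ contains a ball of radius $2^{-\mathrm{poly}(n')}$. Outside a set of $m$-mass $2\tau$, every vector $a$ satisfies $a\cdot w>0$ on all of $\mathcal W$.

Maintain an ellipsoid $\{c+By:|y|\le1\}$ containing $\mathcal W$. Write $\hat a=B^Ta/\|B^Ta\|_\infty$. For each coordinate $j$ and each sign, estimate within Euclidean distance $\tau$ the vector

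$$g_{j,\pm}=\int\hat a\;\mathbf 1[a\cdot c\le0,\ \hat a_j=\pm1]\,dm(a).$$

If $w=c+By$ and $a\cdot c\le0<a\cdot w$, then $\hat a\cdot y>0$. So each estimate $\tilde g$ satisfies $\tilde g\cdot y\ge-3\tau\sqrt{n'}$ on $\mathcal W$.

Suppose some estimate has length at least $3\tau\sqrt{n'}(n'+1)$. Then $\mathcal W$ lies in the region $\tilde g\cdot y\ge-|\tilde g|/(n'+1)$. The shallow-cut ellipsoid method encloses this part of the ellipsoid in a new one whose volume is smaller by a factor $1-1/\mathrm{poly}(n')$, using polynomial precision (Grötschel et al., 1988, section 3.3). This can happen only polynomially often.

Otherwise, since every $\hat a$ has a coordinate equal to $\pm1$,

$$m\{a:a\cdot c\le0\}\le\sum_{j,\pm}|g_{j,\pm}|=O(n'^3\tau),$$

and we output $c$. If the bound on the number of iterations is exceeded, no $\gamma$ exists and we output 0. □

### 4.2 Learning the Architecture

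Given an accuracy $\xi\in(0,1)$, we construct a tree $T$ that contains the architecture of a $\xi$-approximation of $f$. Put

$$\phi(t)=\Big(\frac{t}{32n^2}\Big)^{1+2\eta},\quad\alpha=\frac{\xi}{4n},\quad\zeta=\phi(\alpha)^2,\quad\lambda=\frac{c_1\zeta^4}{n^4},\quad\tau=\frac{c_1\phi(\lambda)^2}{n^3},$$

where $c_1>0$ is a small constant. All of these are at least $(\xi/n)^{O(1)}$. In this section lemma 1 is applied to at most $8n^2$ events at a time, so it gives $\phi(P(A))\le\nu(A)\le32n^2P(A)$.

The construction has three steps.

1. Estimate each influence within $\lambda$. Let $H$ be the set of variables whose estimate exceeds $2\lambda$ in absolute value, and complement those whose estimate is negative. In the analysis we also complement the variables outside $H$ that have negative weights. Then $f$ is monotone, influences in $H$ exceed $\lambda$, and the others are at most $3\lambda$.

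2. For each pair $i,j\in H$, apply lemma 4 with $I=\{i,j\}$, with $X$ the set of all variables, and with parameter $\tau$. Let $\varphi$ be the result. Estimate within $\tau$ the two numbers
$$d_a=\mathbb E\big[D_iD_jf\cdot\mathbf 1[\varphi(x^{i\leftarrow1,\,j\leftarrow0})=a]\big],\qquad a=0,1.$$
Join $i$ and $j$ in a graph $G_\wedge$ if one of the estimates exceeds $\tau$. Join them in $G_\vee$ if one is below $-\tau$.

3. Grow $T$ from the root $H$. If $G_\wedge$ is disconnected on a node $U$, make $U$ an OR gate whose children are the components. Otherwise, if $G_\vee$ is disconnected on $U$, make $U$ an AND gate in the same way. Otherwise $U$ is a leaf.

With the other variables fixed, $D_iD_jf$ equals $1$ if $f$ reduces to $x_i\wedge x_j$, equals $-1$ if it reduces to $x_i\vee x_j$, and equals 0 otherwise. Both signs can occur inside one perceptron. The function $\varphi$ keeps them from cancelling.

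**Lemma 5** *Let $i,j\in H$.*

*(a) If $i$ and $j$ lie in different perceptrons, they are joined in the graph named after their least common ancestor, and not in the other.*

*(b) If they lie in the same perceptron and are not joined in $G_\vee$, then $P(D_iD_jf=-1)\le\lambda$. The same holds with $G_\wedge$ and $+1$.*

**Proof:** (a) Suppose the ancestor is an AND gate $U$, with children $W\ni i$ and $W'\ni j$. Then $D_iD_jf$ is the product of $D_if_W$, $D_jf_{W'}$, the outputs of the other children, and the indicator that $U$ is pivotal. It is nonnegative, so the pair is not joined in $G_\vee$. Under $\nu$ the factors are independent, which gives

$$\nu(D_iD_jf=1)\ge\nu(D_if=1)\,\nu(D_jf=1)\ge\phi(\lambda)^2.$$

Hence $d_0+d_1\ge\phi(\lambda)^2/(32n^2)>4\tau$, and the pair is joined in $G_\wedge$. The OR case is dual.

(b) The common perceptron has miss 0, so $\varphi$ has miss $O(n^3\tau)$. By eq. 4, outside a set of probability $O(n^3\tau)$, the value $\varphi(x^{i\leftarrow1,j\leftarrow0})$ is 0 where $D_iD_jf=1$ and is 1 where $D_iD_jf=-1$. Thus $P(D_iD_jf=-1)\le-d_1+O(n^3\tau)$. If the pair is not joined in $G_\vee$, then $-d_1\le2\tau$, and the claim follows. The other claim uses $d_0$. □

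The graphs may split a perceptron into several parts, and the variables outside $H$ have not been placed. The next lemma shows that both defects cost little.

**Lemma 6** *There is a function $f'$ with $P(f\ne f')\le\xi$ of the following form. If $H$ is empty, $f'$ is constant. Otherwise $f'$ is a generalized $\mu$-PDL whose tree $T'$ has rank at most $r+1$ and arises from $T$ by turning some nodes into leaves. Each leaf $X$ carries a monotone perceptron on $X$.*

**Proof:** *The tree.* In the target, delete the subtrees that miss $H$, suppress gates with one child, and merge adjacent gates of the same type. Call the result $T_0$. These operations do not raise the rank, and they preserve the types of least common ancestors.

Let $g$ be a perceptron of the target, with variable set $Y$. If its parent in $T_0$ is an AND, its *pieces* are the components of $G_\vee$ on $Y\cap H$. If the parent is an OR, use $G_\wedge$. If $g$ is all of $T_0$, it has the single piece $H$. If $g$ was deleted, it has no pieces. We treat these last two cases like the AND case.

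Form $T'$ from $T_0$ by replacing each perceptron with its pieces, attached to the same parent. This raises the rank by at most one. By lemma 5(a), $G_\wedge$ is connected on each AND gate of $T_0$, and $G_\vee$ has no edge between different children of that gate. The dual statement holds for OR gates. Induction from the root shows that step 3 reproduces every gate of $T'$ with the same children.

*The perceptrons.* For each $g$ we define a replacement $g'$ such that

$$P(\mathcal A_g,\ g'=0)\le\alpha,\qquad P(\mathcal B_g,\ g'=1)\le\alpha.\tag{5}$$

If $P(\mathcal A_g)\le\alpha$, take $g'=0$. Otherwise, if $P(\mathcal B_g)\le\alpha$, take $g'=1$. Now suppose both probabilities exceed $\alpha$. By duality it suffices to treat the AND case.

For each piece $X$, let $\ell_X=\sum_{i\in X}w_ix_i$, with the weights of $g$. Let $t_X$ be the least $t$ with $P(g=1,\ \ell_X\le t)>\alpha$. Put

$$\gamma_X=\mathbf 1[\ell_X\ge t_X],\qquad g'=\bigwedge_X\gamma_X,\qquad A=\{g'=1,\ g=0\}.$$

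To leave room for a union bound over the pieces, we prove (5) in the weaker form in which the first bound is $\alpha\max(1,|Y|)$. This suffices below.

Take $\nu$ from lemma 1 for the events $\mathcal A_g$, $\mathcal B_g$, $A$, $\{g=1,\ell_X\le t_X\}$, $\{D_if=1\}$ and $\{D_iD_jf=-1\}$. By eq. 2, both $p_g$ and $\nu(g=1)$ are at least $\zeta$. Since $\nu(g=1\mid x_X)$ is a nondecreasing function of $\ell_X$, we have

$$P(g=1,\ \gamma_X=0)\le\alpha,\qquad\nu(g=1\mid x_X)\ge\zeta\ \text{ whenever }\gamma_X=1.\tag{6}$$

The first inequality gives the required bound on $P(\mathcal A_g,g'=0)$. It remains to show that $P(A)\le\alpha$.

Since $g'$ is monotone, $D_i\mathbf 1_A=-1$ implies that $D_ig=1$ and $g'(x^{i\leftarrow0})=1$. There are two cases.

Case 1: $i\in Y\setminus H$. Then $\nu(D_ig=1)=\nu(D_if=1)/p_g=O(n^2\lambda/\zeta)$.

Case 2: $i$ lies in a piece $X$. Every $j\in Y\setminus X$ satisfies $P(D_iD_jf=-1)=O(\lambda)$. This follows from lemma 5(b) if $j\in H$, and from eq. 4 otherwise. Hence $\nu(D_iD_jg=-1)=O(n^2\lambda/\zeta)$.

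Fix $x_X$ with $x_i=0$ and $\gamma_X(x_X)=1$. The monotone function $g(x_X,\cdot)$ vanishes on the event $\{D_ig=1\}$, and it has mean at least $\zeta$ by (6). Apply lemma 2 in the variables $Y\setminus X$, and average over $x_{X\setminus\{i\}}$. This gives

$$\nu(D_i\mathbf 1_A=-1)\le\zeta^{-1}\sum_{j\in Y\setminus X}\nu(D_iD_jg=-1)=O(n^3\lambda/\zeta^2).$$

Applying lemma 2 to $A$ and $g$ now gives $\nu(A)=O(n^4\lambda/\zeta^3)<\phi(\alpha)$. So $P(A)<\alpha$.

*The error.* Let $f'$ be the target with every $g$ replaced by $g'$. Suppose $f(x)=1$ and $f'(x)=0$. A gate that outputs 1 in $f$ and 0 in $f'$ has a child that does the same. Descending from the root, we reach a perceptron $g$ with $x\in\mathcal A_g$ and $g'(x)=0$. The opposite error is symmetric. The sets $Y$ are disjoint, so summing over the perceptrons and both kinds of error gives $P(f\ne f')\le2n\alpha\le\xi$.

Finally, each deleted subtree is constant in $f'$. If a maximal one has a non-neutral value, its parent is constant too. For each topmost such parent, assign its constant to all pieces below it. Likewise, assign each remaining constant $g'$ to all pieces of $g$. This expresses $f'$ on the tree $T'$. □

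### 4.3 Learning Generalized μ-Perceptron Decision Lists

It remains to decide where to cut $T$ and what to put at the cuts. There are exponentially many choices, so we search along a few paths at a time.

Fix integers $k,L\ge1$ for which the nodes of $T'$ can be given *levels* as follows. Leaves have level 0, and gates have levels in $\{1,\dots,L\}$. Levels do not increase downward. For each gate, the nodes of the same level in its subtree form a tree with at most $k$ leaves. Two choices are always valid:

- $k=1$ and $L=r+1$, with the rank as the level.
- Any $k\ge2$ and $L=1+\lfloor\log_kn\rfloor$, with level $1+\lfloor\log_k|U|\rfloor$ for a gate $U$.

The algorithm does not need to know the levels. Put $N=(7n)^{k+3}$ and $K=24\cdot3^k$, and define

$$\theta_0=\frac1{2n}\Big(\frac{\epsilon}{16N}\Big)^{2+4\eta},\qquad\theta_{j+1}=\Big(\frac{\theta_j}{K}\Big)^{1+9\eta},\qquad\theta_*=\theta_{7L},\qquad\xi=\frac{c_2\theta_*^2}{Nn^4},$$

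where $c_2>0$ is a small constant. The algorithm is as follows.

1. Estimate $P(f=1)$ within $\epsilon/8$. If the estimate is within $3\epsilon/4$ of 0 or 1, return that constant.
2. Construct $T$ with accuracy $\xi$.
3. For each node $U$ of $T$, let $h_U^0$ be the output of lemma 4 with $I=X=U$ and parameter $2n\xi/\kappa$.
4. For $t=1,\dots,L$, put $j=7(L-t)$ and do the following, with all estimates accurate to $\theta_*/2$.

   (a) Call a node $W$ *kept* if the estimate of $\mathrm{Cv}(h_W^{t-1})$ exceeds $2|W|\theta_{j+6}$.

   (b) Form all *candidates* for each node $U$. To form one, choose between 1 and $k$ pairwise disjoint nodes in the subtree of $U$, called *ends*. The node $U$ itself is allowed. Retain the gates on the paths from $U$ to the ends. Replace each end $W$ by $0$, $1$ or $h_W^{t-1}$. Every child of a retained gate that is off these paths is a *side node*. Replace a side node $W$ by $h_W^{t-1}$ if it is kept, and by its neutral value otherwise.

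   (c) Let $h_U^t$ be the candidate with the largest estimated score.
5. Return $h=h_H^L$.

Each node has at most $(7n)^k$ candidates per round, and each candidate is a generalized $\mu$-PDL on $U$.

In the analysis, $f_U$, $p_U$, $\sigma_U$ and $V_U$ refer to the network $f'$ of lemma 6. So do $\mathrm{Cv}$ and $\mathrm{Sc}$. Since $\sqrt\xi\le\theta_*/2$, their estimates are accurate to $\theta_*$.

Fix $\nu$ from lemma 1 for the following events, which number at most $N$.

- For each node $U$ of $T'$: the events that $U$ is pivotal, that $f_U=0$, and that $f_U=1$. Also the event $\varphi\ne f_U$, for every candidate $\varphi$ for $U$ in every round.
- For each leaf $U$ of $T'$ and each $i\in U$: the events $\{D_if'=1,\ D_ih_U^0\ne1\}$ and $\{D_ih_U^0=-1\}$.

For a candidate $\varphi$, let $e$ be the probability that $\varphi\ne f_U$, and define

$$\mathrm{loss}_U(\varphi)=p_U\min(\sigma_U^2,e).$$

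Such quantities are evaluated under $\nu$, except that inside $\mathbb E_u$ they are evaluated under $P_u$. Passing between the two costs one step in the sequence $\theta_j$.

**Lemma 7** *Let $Q$ be one of $p_U\sigma_U^2$, $p_Ue$ and, for nonconstant $f_U$, $p_U\min(\sigma_U,e/\sigma_U)$. Let $w\ge1$. If one of $Q$ and $\mathbb E_uQ$ is at most $w\theta_{j+1}$, then the other is at most $w\theta_j$.*

**Proof:** Put $\theta=\theta_j/K$, and call $u$ good if it satisfies lemma 1(a) for this $\theta$. For good $u$, if a listed event has probability at least $\theta^2$ under $\nu$ or $P_u$, then its two probabilities are within a factor $\theta^{-3\eta}$.

If $Q\ge\theta$ under one of the two distributions, then every probability occurring in $Q$ is at least $\theta^2$ there. The two values of $Q$ are then within a factor $\theta^{-9\eta}$.

So $Q\le w\theta^{1+9\eta}$ implies $\mathbb E_uQ\le\theta+w\theta\le w\theta_j$. Conversely, $Q>w\theta_j$ implies $\mathbb E_uQ>(1-\theta)\theta^{9\eta}w\theta_j\ge w\theta_{j+1}$. □

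The normalization in the score is chosen so that correlation measures the loss up to constant factors.

**Lemma 8** *Let $g$ and $\varphi$ be boolean, with $\mathrm{Var}(g)=\sigma^2>0$ and $\Pr(g\ne\varphi)=e$. Let $c$ be their correlation coefficient, with $c=0$ for constant $\varphi$. Then*

$$\tfrac16\min(1,e/\sigma^2)\le1-c\le2\min(1,e/\sigma^2).$$

**Proof:** The upper bound is trivial if $e\ge\sigma^2$. Otherwise $\mathrm{Cov}(g,\varphi)\ge\sigma^2-e>0$, and

$$1-c\le1-c^2\le\mathrm{Var}(g-\varphi)/\sigma^2\le e/\sigma^2.$$

The lower bound is trivial if $c\le0$. Otherwise, complement both functions if necessary so that $q=\Pr(g=1)\le1/2$. Let $m=\Pr(g=\varphi=1)$. Since $c^2$ is the product of the two regression slopes,

$$c^2\le\Pr(\varphi=1\mid g=1)\Pr(g=1\mid\varphi=1)\le\frac m{m+e}\le\frac q{q+e}.$$

Now use $1-c\ge(1-c^2)/2$ and $q\le2\sigma^2$. □

**Lemma 9** *If a node $U$ of $T'$ has level at most $t$, then $\mathrm{loss}_U(h_U^t)\le|U|\,\theta_{7(L-t)}$.*

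**Proof:** We use induction on $t$.

*The base case.* Here $U$ is a leaf. Write $\gamma=f_U$ and $\varphi=h_U^0$. By eq. 4, $\mathrm{miss}_U(\gamma)\le n\xi/\kappa$. So $\mathrm{miss}_U(\varphi)=O(n^4\xi)$, and the same bound holds with $f'$ in place of $f$. Put

$$\Sigma=\sum_{i\in U}\big[\nu(D_i\gamma=1,\ D_i\varphi\ne1)+\nu(D_i\varphi=-1)\big].$$

Lemma 1(b) gives $p_U\Sigma=O(Nn^4\xi)$. Apply lemma 2 to $\gamma$ and each of the events $\{\gamma=0,\varphi=1\}$ and $\{\gamma=1,\varphi=0\}$. In both cases the right-hand side is at most $\Sigma$, so $\sigma_U^2e\le2\Sigma$. Therefore

$$\mathrm{loss}_U(\varphi)^2\le p_U\sigma_U^2e=O(Nn^4\xi)\le\theta_*^2.$$

Now let $t\ge1$, $j=7(L-t)$ and $\Theta=2|U|\theta_{j+4}$. We may assume $V_U\ge\Theta$, since otherwise every candidate has small enough loss.

*Step 1: the test in 4(a).* Let $W$ have level below $t$, and let $e$ be the error of $h_W^{t-1}$. By induction, $\min(V_W,p_We)\le|W|\theta_{j+7}$. By eq. 2,

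$$\mathbb E_uV_W-\mathbb E_u[p_We]\le\mathrm{Cv}(h_W^{t-1})\le\mathbb E_uV_W.$$

If $W$ is kept, then $\mathbb E_uV_W>|W|\theta_{j+6}$. Lemma 7 gives $V_W>|W|\theta_{j+7}$, and so $p_We\le|W|\theta_{j+7}$.

If $V_W>|W|\theta_{j+4}$, then again $p_We\le|W|\theta_{j+7}$. Lemma 7 then gives

$$\mathrm{Cv}(h_W^{t-1})\ge|W|(\theta_{j+5}-\theta_{j+6})>3|W|\theta_{j+6},$$

so $W$ is kept. Hence every such node that is not kept has $V_W\le|W|\theta_{j+4}$.

*Step 2: some candidate has loss at most $|U|\theta_{j+3}$.* If $U$ has level below $t$, take $h_U^{t-1}$.

Otherwise, cover the nodes of level $t$ in the subtree of $U$ by at most $k$ paths from $U$, each ending at a lowest such node. Extend each path to one child of its last node. Then stop each path at its first node with $V<\Theta$, if there is one, and replace that node by its more likely value under $\nu$. Replace each remaining end $W$ by $h_W^{t-1}$.

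This defines a candidate. All its retained gates have $V\ge\Theta$. Its side nodes and its remaining ends have level below $t$.

For a node $W$ of this candidate, let $e_W$ be the probability that its output differs from $f_W$, and put $d_W=p_We_W$. Let $n_W$ be the probability that $f_W$ is neutral. For a retained gate $G$, the product $p_Wn_W$ is the same for all children $W$, namely

$$a=p_G\prod_Wn_W\ \ge\ V_G\ \ge\ \Theta.$$

We first bound $d_W$ at the ends and side nodes.

- A node at which a path was stopped has $d_W\le2V_W<2\Theta$.
- A remaining end or a kept side node has $d_W\le|W|\theta_{j+7}$, by step 1.
- Any other side node has $e_W=1-n_W$, so $ae_W=V_W\le|W|\theta_{j+4}$. Thus $e_W\le1/2$, and $d_W=V_W/n_W\le2|W|\theta_{j+4}$.

The nodes of the last two kinds are disjoint, so their values $d_W$ sum to at most $\Theta$.

A retained gate $G$ can err only if some child errs and every child is neutral in $f'$ or in the candidate. By independence,

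$$e_G\le\prod_W(n_W+e_W)-\prod_Wn_W.$$

Multiplying by $p_G$ and using $a\ge\Theta$, we get

$$d_G\le a\Big(\prod_W(1+d_W/a)-1\Big)\le\Theta\Big(\prod_W(1+d_W/\Theta)-1\Big).$$

So $1+d/\Theta$ at a gate is at most the product of its values at the children. Iterating gives $1+d_U/\Theta\le3^k\exp(1)$. Hence $d_U\le3^{k+1}\Theta\le|U|\theta_{j+3}$.

*Step 3: the chosen candidate is nearly as good.* Put $w=|U|/\sigma_U\ge1$, with $\sigma_U$ evaluated under $\nu$. For a candidate $\varphi$, let $Q_\varphi=p_U\min(\sigma_U,e/\sigma_U)$. Under $\nu$ this equals $\mathrm{loss}_U(\varphi)/\sigma_U$. By eq. 2 and lemma 8,

$$\tfrac16\,\mathbb E_uQ_\varphi\le\mathrm{Sc}(f_U)-\mathrm{Sc}(\varphi)\le2\,\mathbb E_uQ_\varphi.$$

The candidate of step 2 has $Q\le w\theta_{j+3}$, and so $\mathbb E_uQ\le w\theta_{j+2}$. The chosen candidate therefore has

$$\mathbb E_uQ\le12(w\theta_{j+2}+\theta_*)\le w\theta_{j+1}.$$

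By lemma 7 it has $Q\le w\theta_j$. That is, its loss is at most $|U|\theta_j$. □

**Theorem 10** *Generalized $\mu$-PDLs of rank at most $r$, with arbitrary real weights, are PAC learnable under every unknown $(\omega,C,\rho)$-regular Ising model. The time and the number of examples are at most $(n/\epsilon)^\Lambda\ln(2/\delta)$, with $\Lambda$ as in eq. 1. The hypothesis is a generalized $\mu$-PDL.*

**Proof:** A constant returned in step 1 has error below $\epsilon$. Otherwise $f'$ takes each value with probability at least $\epsilon/4$, and in particular $H$ is not empty.

Put $\beta=(\epsilon/16N)^{1+2\eta}$. By lemma 1(b), the root has $\sigma_H^2\ge\beta^2=2n\theta_0$. It also has $p_H=1$. So lemma 9 gives $\nu(h\ne f')\le n\theta_0<\beta$. By lemma 1(b) again, $P(h\ne f')<\epsilon/4$, and hence $P(h\ne f)<\epsilon$.

The number of estimates and their inverse accuracies are polynomial in $N/\theta_*$. A union bound makes them all accurate with probability $1-\delta$, in total time $\mathrm{poly}(N/\theta_*)\ln(2/\delta)$. Since $L=O(\log n)$,

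$$\ln\frac1{\theta_*}\le(1+9\eta)^{7L}\Big(\ln\frac1{\theta_0}+7L\ln K\Big)=2^{O(L\sqrt\rho)}\cdot O\Big(k\ln\frac n\epsilon\Big).$$

The choice $k=1$, $L=r+1$ gives the first term of the minimum in eq. 1. The choice $\log_2k=1+\lfloor(\sqrt\rho\,\log_2n)^{1/2}\rfloor$ gives the second. □

The labels enter only through estimated expectations. The algorithm therefore tolerates random classification noise of any fixed rate below $1/2$, with polynomial overhead (Kearns, 1993).

### 4.4 Learning With an Overlapping First Layer

A *unit of order $d$* is a function $\mathbf 1[\pi(x)>0]$, where $\pi$ is a polynomial of degree at most $d$ and each $D_i\pi$ is everywhere nonnegative or everywhere nonpositive. Units of order 1 are the perceptrons.

As an example of order $d$, take a perceptron whose inputs are any number of perceptrons of fan-in at most $d$. These may overlap freely, provided the paths from any one variable all have the same sign.

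**Theorem 11** *Fix $d$. AND/OR trees of any depth, whose leaves are units of order $d$ on disjoint sets of variables, are PAC learnable in time $(n/\epsilon)^{O(d)}\ln(2/\delta)$. This holds under every product distribution whose marginals are bounded away from 0 and 1.*

**Proof:** Here $\rho=\eta=0$ and $\nu=P_u=P$. Three changes are needed.

First, in lemma 4 let $z(x)$ list the monomials of degree at most $d$ on $X$. Let $\gamma$ be a unit whose polynomial is nondecreasing on $I$. Shifting that polynomial slightly and adding a small multiple of $\sum_{i\in I}x_i$ shows that $\mathcal W$ is not empty. The proof then goes through with $n^{3d}$ in place of $n^3$, and we reduce $\tau$ and $\xi$ accordingly. Lemma 5 is unchanged.

Second, in lemma 6 put $\gamma_X=\mathbf 1[P(g=1\mid x_X)>\alpha]$. This function is monotone and satisfies (6), which is all that the proof uses. So lemma 6 holds with monotone functions at the leaves of $f'$.

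Third, the base case of lemma 9 needs a unit on each leaf $U$ with small miss. If $p_U=0$, a constant will do. Otherwise, average over the settings of the variables outside $U$ that make $U$ pivotal in $f'$. One of them restricts $f$ to a function $\tilde\gamma$ with $p_UP(\tilde\gamma\ne f_U)\le\xi$. Since $U$ lies inside one unit of the target, $\tilde\gamma$ is a constant or a restriction of that unit. By eq. 4, $\mathrm{miss}_U(\tilde\gamma)\le2n\xi/\kappa$, so lemma 4 applies in step 3 of the algorithm.

The rest of lemma 9 uses only the monotonicity of the leaves. Conclude as in theorem 10, with $k=1$ and $L=1+\lfloor\log_2n\rfloor$. □

## 5 Conclusion and Open Problems

Neither binary weights nor independent inputs are needed to learn $\mu$-perceptron unions and decision lists in polynomial time. The same is true of generalized lists when the rank is bounded or the coupling is weak.

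Three questions remain. The first is whether theorem 10 can be made polynomial for unbounded rank at fixed coupling; the only obstacle in our proof is the power $1+9\eta$ lost in each use of lemma 7. The second is whether the internal AND and OR gates can be replaced by perceptrons with real weights when the inputs are dependent. The third is whether theorem 11 extends to Ising models, where its restriction argument fails.

## Appendix A: Proof of lemma 1

If $\rho=0$, take $\nu=P$ and $\eta=0$. Otherwise $\rho I\preceq M\preceq3\rho I$. Put $y=s+M^{-1/2}Z$, so that $u=b+My$. The joint density of $(s,y)$ is proportional to

$$\exp\big(\tfrac12s^TMs+b\cdot s-\tfrac12(y-s)^TM(y-s)\big)=\exp\big(u\cdot s-\tfrac12y^TMy\big).$$

This proves the first claim.

Empty and sure events are trivial. For any other event $A$, put $\Phi(u)=-\ln P_u(A)$ and $R=\sqrt\Phi$.

*The function $R$ is 1-Lipschitz.* The gradient of $\Phi$ is the difference between the means of $s$ under $P_u$ and under $P_u(\cdot\mid A)$. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives

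$$|\nabla\Phi|^2\le2\,\mathrm{KL}\big(P_u(\cdot\mid A)\,\|\,P_u\big)=2\Phi.$$

Hence $|\nabla R|\le1$.

*The variable $R(u)$ is concentrated.* We use Gaussian concentration, the Gaussian Poincaré inequality and Herbst's argument, all of which can be found in Boucheron et al. (2013). Let $G(s)$ be the mean of $R(u)$ given $s$. Given $s$, the difference $R-G(s)$ is sub-Gaussian with variance parameter $3\rho$.

Put $a^2=1/(3\rho)$. Write $M^{-1/2}Z=aZ'+Z''$, with $Z'$ a standard Gaussian and $Z''$ an independent Gaussian. Averaging over $Z''$ gives $G(s)=\mathbb E\,F(s+aZ')$ for a $3\rho$-Lipschitz function $F$. Flipping $s_i$ changes $G$ by

$$\mathbb E\big[F(s+aZ')(L_i-1)\big],\qquad L_i=\exp(-2s_iZ'_i/a-2/a^2).$$

The variables $L_i-1$ are independent, with mean 0 and variance $\exp(12\rho)-1$. By the inequalities of Bessel and Poincaré,

$$\sum_i(D_iG)^2\le\exp(12\rho)\,\mathrm{Var}\,F(s+aZ')\le3\rho\exp(12\rho)=:B.$$

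On two points, $\mathrm{Ent}_i(\exp(tG))$ is at most $t^2(D_iG)^2/8$ times the conditional mean of $\exp(tG)$. So inequality 3 gives

$$\mathrm{Ent}(\exp(tG))\le\frac{CBt^2}{8}\,\mathbb E\exp(tG)\qquad\text{for all real }t.$$

By Herbst's argument, $G$ is sub-Gaussian with parameter $CB/4$. With $v=3\rho+CB/4=O(\rho)$, we conclude that

$$\Pr\big(|R-\mathbb E_uR|>t\big)\le2\exp(-t^2/2v).$$

*Choice of $\nu$.* With probability at least $1/2$, every listed event has $|R-\mathbb E_uR|^2\le2v\ln(4N)$. By Markov's inequality, with probability at least $3/4$ every listed event has $P_u(A)\le4N\,P(A)$. Choose $u_0$ with both properties, and let $\nu=P_{u_0}$.

Let $\theta\le1/(4N)$. With probability at least $1-\theta$, every listed event has $|R(u)-\mathbb E_uR|^2\le2v\ln(2N/\theta)$. In that case

$$|R(u)-R(u_0)|^2\le16v\ln(1/\theta).$$

Put $\eta=4\sqrt v+16v$, so that $16v(1+1/\eta)\le\eta$. Then

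$$R(u)^2\le(1+\eta)R(u_0)^2+\eta\ln(1/\theta),$$

and the same holds with $u$ and $u_0$ exchanged. This is (a).

For the lower bound in (b), take $\theta=P(A)/(4N)$. By (a),

$$P(A)=\mathbb E_uP_u(A)\le\theta+\big(\theta^{-\eta}\nu(A)\big)^{1/(1+\eta)}.$$

Since $P(A)-\theta\ge\theta$, this gives $\nu(A)\ge\theta^{1+2\eta}$. □

## Appendix B: Proof of lemma 3

Suppose first that $J$ and $b$ are known. Let $|I|\le2$ and $a\in\{0,1\}^I$, and let $\psi$ not depend on $x_I$. Then

$$\mathbb E\big[\psi\,f(x^{I\leftarrow a})\big]=\mathbb E\left[\psi\,f(x)\,\frac{\mathbf 1[x_I=a]}{P(x_I=a\mid x_{-I})}\right].$$

The denominator is explicit and at least $\kappa^2$. So Hoeffding's inequality handles the derivatives.

For the other two quantities, attach a vector $u$ to each example, and let $q=P_u(\varphi=1)$. Then $\mathrm{Cv}(\varphi)$ is the mean of $f(x)(\varphi(x)-q)$. Since $|\mathrm{Cov}_{P_u}(f,\varphi)|\le q(1-q)$, the score is within $\tau/2$ of the mean of

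$$\frac{f(x)(\varphi(x)-q)}{\max\big(\tau/2,\sqrt{q(1-q)}\big)}.$$

This expression is bounded by $2/\tau$ and is $\mathrm{poly}(1/\tau)$-Lipschitz in $q$. The value of $q$ can be estimated by sampling from $P_u$.

It remains to estimate the parameters. For an Ising model of width at most $\omega$, the algorithm of Klivans and Meka (2017) finds every $J_{ij}$ within $\tau'$, with confidence $1-\delta$. It uses $O(\tau'^{-4}\log(n/\tau'\delta))$ samples and polynomial time. The fields then follow from the identity

$$\exp(2b_i)=\frac{\mathbb E\big[\mathbf 1[s_i=1]\exp(-(Js)_i)\big]}{\mathbb E\big[\mathbf 1[s_i=-1]\exp((Js)_i)\big]},$$

in which both expectations lie between positive constants.

Using the estimated parameters changes the conditional probabilities above by $\mathrm{poly}(n)\tau'$. To generate $u$, we use the positive semidefinite part of the estimate of $M$. The matrix square root is Hölder continuous of order $1/2$, so $u$ and $q$ change by $\mathrm{poly}(n)\sqrt{\tau'}$ in mean. Taking $\tau'$ to be a large enough fixed power of $\tau/n$ makes all these errors negligible. □
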